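# Covert Learning of AC⁰[⊕]: How to Mask Queries Without a Pseudorandom Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A covert learner (Canetti and Karchmer, TCC 2021) makes its membership queries in public, yet reveals nothing beyond random examples. Known constructions use the linearity of parities to undo the masks on their queries. We ask whether queries can be masked without regard to how the learner uses them. A pseudorandom mask cannot work, because it makes the masked function unlearnable.

We use a random polynomial of low degree as the mask, and hide each masked query among random decoys. Assuming the hardness of a Reed–Muller version of noisy polynomial interpolation, we obtain:

- A black-box transformation of quasipolynomial-time membership query learners into covert and verifiable ones. It applies to every circuit class that remains learnable when its inputs are replaced by XORs of ANDs, and the learner may be adaptive.
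- Covert and verifiable learning of $\mathsf{AC}^0[\oplus]$ in quasipolynomial time, with error $7\sqrt{\mathrm{opt}}+\epsilon$ in the agnostic setting.

The assumption concerns a search problem. We prove that any efficient test that detects our queries yields a decoder that works for every polynomial.

## 1 Introduction

**A motivating scenario.** Alice studies a function $f:\{0,1\}^n\to\{0,1\}$ by ordering experiments from Bob's laboratory. She wants her orders to look like random samples. If a small decision tree describes $f$, she can turn to Canetti and Karchmer [CK21], whose method is to mask the queries of the Goldreich–Levin algorithm.

Suppose that her model is instead a constant-depth circuit with AND, OR and XOR gates. She can learn it with queries in quasipolynomial time [CIKK16], and so can Bob by watching her. Additive masks are of little help. They are designed to preserve correlation with a parity, and even $x_1x_2\oplus\dots\oplus x_{n-1}x_n$ has exponentially small correlation with every parity.

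Alice might choose a secret map $\Pi$, learn $f\circ\Pi$, and undo $\Pi$ afterwards. She then needs two properties:

- *Simplicity*: $f\circ\Pi$ must remain learnable.
- *Pseudorandomness*: the values of $\Pi$ must look random to Bob.

These conflict, for the reason behind the natural proofs barrier [RR97]. If $\Pi$ is pseudorandom and $f$ is balanced, then $f\circ\Pi$ is pseudorandom, and nobody can learn it. This leads to our question:

*Is there one way of masking queries that works regardless of the learning algorithm? In particular, can $\mathsf{AC}^0[\oplus]$ be learned covertly?*

### 1.1 Our Contributions

#### 1.1.1 A Weaker Kind of Pseudorandomness

Bob does not have to be told which orders are values of $\Pi$. Alice can place each value in a list of $\Delta$ strings whose other entries are random. Following Rivest [Riv98], we call those entries *chaff*. She discards their labels, so the chaff costs her only a factor of $\Delta$. A function may be easy to learn even though its chaffed values are hard to tell from random.

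**Assumption 1.1.** *(Informal version of Assumption 2.3) Let $P:\mathbb F_2^n\to\mathbb F_2^n$ have degree $\log^2 n$. Given oracle access to its chaffed values, one cannot find $P(0)$ in time $\Delta^{O(1)}$, in the worst case over $P$.*

This is a multivariate form of the noisy interpolation problem of Naor and Pinkas [NP99]. As far as we know, it has not been assumed with these parameters before, and we do not derive it from LPN. Section 2.2.1 discusses the evidence for it.

#### 1.1.2 Overview of Results

All results are for the uniform distribution. Privacy holds against adversaries whose size is any polynomial in the learner's running time.

**Theorem 1.2.** *(Informal version of Theorem 2.9) Suppose that $\mathcal C\circ\mathsf{XOR}\circ\mathsf{AND}$ circuits are learnable with membership queries in quasipolynomial time. Under Assumption 1.1, $\mathcal C$ is covertly learnable in quasipolynomial time. An agnostic guarantee $\alpha\cdot\mathrm{opt}+\epsilon$ is preserved.*

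The queries depend only on size and accuracy parameters. Alice may therefore choose her hypothesis class after the experiments are over.

**Theorem 1.3.** *(Informal version of Theorem 2.10) Under Assumption 1.1, polynomial-size $\mathsf{AC}^0[\oplus]$ circuits of depth $d$ are covertly learnable to error $7\sqrt{\mathrm{opt}}+\epsilon$ in time $2^{O(\log^{2d+7}n)}$.*

The class contains candidate weak pseudorandom functions with subexponential security [BCG+21]. Bob, who sees only the equivalent of random examples, is thus believed to need time $2^{n^{\Omega(1)}}$.

**Theorem 1.4.** *(Informal version of Theorems 3.1 and 3.2) Both learners can be made verifiable using examples that are revealed after the interaction. In the realizable case, public examples suffice and soundness is statistical.*

#### 1.1.3 Algorithmic Ideas

**From detecting to decoding.** A detector must notice the presence of the true value in some particular list. Using the symmetries of low-degree polynomials, we place a candidate for $P(0)$ in that list in many independent instances. The detector then identifies the correct candidate.

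**Leaving one point out.** An adaptive learner's later queries depend on which earlier entries were chaff, so we cannot run it during the interaction. We run it when a prediction is needed. For every future input $x$, the stored labels contain all but one entry of the truth table of $f\circ T$, where $T$ is a low-degree map on polylogarithmically many bits. The missing entry is $f(x)$. For random $x$, its position is independent of $T$.

### 1.2 Related Work

**Covert learning.** The model comes from [CK21], which builds on cryptographic sensing [IKOS19] and PAC verification [GRSY21]. Holmgren and Jawale [HJ23] find heavy Fourier coefficients using non-colluding servers. Ghazi, Manurangsi and Steinke [GMS27] extract parities undetectably from stateful servers. Anand et al. [ACKM25] study quantum variants. The classical learners in these works recover linear structure or juntas. We know of no earlier one that handles even noisy quadratic polynomials over $\mathbb F_2$. Gur et al. [GJK+24] verify the learning of $\mathsf{AC}^0[\oplus]$, without privacy.

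**Hiding algebraic structure in noise.** The closest cryptographic idea is from [NP99, IKOS06]. There a client hides a low-degree curve among random points in order to evaluate a server's polynomial privately. Related assumptions hide subspaces [DKL09], Reed–Muller codewords [AAPS11], or the generator matrix of an expanding code [HS26]. In our setting the server's function need not be a low-degree polynomial, and the point of interest is unknown until after the interaction.

**Learning from natural proofs.** Our tables use Nisan–Wigderson reconstruction [NW94], as do the learners of [CIKK16, OS17]. Our predictor for $\mathsf{AC}^0[\oplus]$ combines Razborov's approximation [Raz87], certifying polynomials [KS12], and the closure bound of Nie and Wang [NW15].

## 2 Covert Learning

### 2.1 Preliminaries

Write $\mathbb F=\mathbb F_2$ and $\log=\log_2$. Let $\mathcal P(k,m,d)$ be the space of maps $\mathbb F^k\to\mathbb F^m$ whose coordinates have degree at most $d$. Throughout,
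$$r=\lceil\log^2n\rceil,\qquad b=\lceil\log 2n\rceil,\qquad \Delta=2^\ell,\qquad w=\Delta^2,$$
where $\ell=\ell(n)$ is an integer with $r\log n\le\ell\le\mathrm{polylog}(n)$.

We treat $\Delta$ as the security parameter. *Efficient* means time $\Delta^{O(1)}$, and adversaries are randomized circuits of that size. *Negligible* means $\Delta^{-\omega(1)}$. Thus $2^{-n}$ is negligible, and maps in $\mathcal P(n,n,r)$ can be sampled and evaluated efficiently. All statements are for sufficiently large $n$.

A *concept* is an efficiently computable $f:\mathbb F^n\to\mathbb F$ with uniform inputs. The error of $h$ is $\mathrm{dist}(f,h)=\Pr_x[f(x)\ne h(x)]$, and $\mathrm{opt}$ is the least error in the hypothesis class. Learners may be improper.

**Definition 2.1** ([CK21], with security parameter $\Delta$). *A learner is* covert *if an efficient simulator, given only random examples and the number of queries, outputs a transcript that efficient adversaries distinguish from the learner's queries and answers with negligible advantage. The adversary may depend on the concept and the hypothesis class.*

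### 2.2 The Noisy Interpolation Assumption

**Definition 2.2.** *For $z\in\mathbb F^n$, the list $\mathsf{Chaff}(z)$ has $\Delta$ entries. A uniformly chosen entry is $z$, and the others are independent and uniform in $\mathbb F^n$. The oracle $L_P$ assigns to each $u\in\mathbb F^n$ an independent sample of $\mathsf{Chaff}(P(u))$, fixed once and for all.*

**Assumption 2.3.** *For every $\ell$ as above, every efficient family of oracle circuits, and all large $n$, there is a $P\in\mathcal P(n,n,r)$ such that the circuit, given $L_P$, outputs $P(0)$ with probability less than $2/3$.*

#### 2.2.1 Discussion

**Local tests.** The dual of the degree-$r$ Reed–Muller code has distance $2^{r+1}>n^{\log n}$. For uniform $P$, any fixed set of fewer than $2^{r+1}$ lists is therefore exactly uniform. In particular, real polynomials of smaller degree have zero distinguishing advantage.

**Algebraic attacks.** Guessing the true entries on an $(r+1)$-dimensional flat costs $\Delta^{\Theta(2^r)}$. The best attack we know is linearization, in the style of [BN00, CS03]. A random list satisfies no equation of degree much below $\log\Delta/\log n$. Substituting $P$ multiplies this degree by $r$, and a linear relation among the values of all degree-$e$ polynomials needs $2^{e+1}$ points. The resulting cost is $\Delta^{\Omega(r/\log n)}=\Delta^{\Omega(\log n)}$, which explains our choice of $r$. These are estimates for particular attacks, and they do not prove the assumption.

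### 2.3 Chaffed Polynomials Are Pseudorandom

The reduction follows the guess-and-test pattern familiar from LWE [Reg09].

**Theorem 2.4.** *Under Assumption 2.3, for any distinct $u_1,\dots,u_w\in\mathbb F^n$ and uniform $P\in\mathcal P(n,n,r)$, the lists $\mathsf{Chaff}(P(u_1)),\dots,\mathsf{Chaff}(P(u_w))$ are jointly indistinguishable from uniform.*

*Proof.* Let $G_j$ be the distribution whose first $j$ lists are as stated and whose other lists are uniform. Suppose that an efficient $\mathbb D$ distinguishes $G_0$ from $G_w$. After possibly negating $\mathbb D$, for infinitely many $n$ there is a $j$ with
$$\Pr[\mathbb D(G_j)=1]-\Pr[\mathbb D(G_{j-1})=1]\ge\gamma=\Delta^{-O(1)}.$$

Let $P^*\in\mathcal P(n,n,r)$ be arbitrary. Our decoder reads $L_{P^*}(0)$. For each entry $z$ of that list, it performs $M=\lceil8\gamma^{-2}\ln(20\Delta)\rceil$ trials of the following form.

1. Draw uniform invertible matrices $A,B$ and a uniform $Z\in\mathcal P(n,n,r)$.
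2. For $i<j$, form list $i$ by applying $t\mapsto Bt+Z(u_i)$ to every entry of $L_{P^*}(A(u_i+u_j))$.
3. Let list $j$ be a fresh $\mathsf{Chaff}(Bz+Z(u_j))$, and let the later lists be uniform.
4. Run $\mathbb D$ on these lists.

The decoder outputs the entry that is accepted most often. It is efficient.

The trials make at most $\Delta Mw$ oracle calls, each at a uniform nonzero point. These points are distinct within a trial and independent across trials. They are therefore all distinct except with negligible probability, so we may analyze the decoder as if every call returned a fresh sample. Condition on $L_{P^*}(0)$. The trials are then independent.

In one trial, put
$$P(u)=BP^*(A(u+u_j))+Z(u).$$
Because of $Z$, this map is uniform in $\mathcal P(n,n,r)$ and independent of $(A,B)$. Affine bijections preserve uniform strings. Hence, given $(A,B,P)$, the lists are independent, list $i<j$ is distributed as $\mathsf{Chaff}(P(u_i))$, and list $j$ is distributed as
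$$\mathsf{Chaff}\big(P(u_j)+B(z+P^*(0))\big).$$

If $z=P^*(0)$, the trial has distribution $G_j$. Otherwise, $B(z+P^*(0))$ is a uniform nonzero string, independent of $P$ and the earlier lists. The trial is then within statistical distance $2^{-n}$ of $G_{j-1}$.

By Hoeffding's inequality, all $\Delta$ acceptance frequencies are within $\gamma/4$ of their means with probability at least $9/10$. In that case the decoder outputs $P^*(0)$. Since $P^*$ was arbitrary, this contradicts Assumption 2.3. □

### 2.4 Covert Learning from Any Predictor

#### 2.4.1 The Learning Problem

We reduce covert learning to filling in one entry of a short truth table.

**Definition 2.5.** *A* predictor *is an efficient algorithm that receives $y^*\in\mathbb F^\ell$ and the values of $g:\mathbb F^\ell\to\mathbb F$ at all other points, and guesses $g(y^*)$. Its error $\mathrm{err}(\mathsf{Pred},g)$ is the probability of a wrong guess, over uniform $y^*$ and its coins.*

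Our mask is a two-round Feistel map whose first round is a universal hash (compare [NR99]). For $H\in\mathbb F^{n\times n}$, $P\in\mathcal P(n,n,r)$ and $v=(v',v'')\in\mathbb F^{2n}$, define
$$\kappa(v)=v''+Hv',\qquad \Pi(v)=v'+P(\kappa(v)).$$
The map $v\mapsto(\Pi(v),\kappa(v))$ is a bijection. The preimage of $(x,a)$ is given by $v'=x+P(a)$ and $v''=a+Hv'$.

Let $\mathcal T$ be the distribution of $T=\Pi\circ Q$ for independent uniform $H$, $P$ and $Q\in\mathcal P(\ell,2n,b)$. The applications use only two of its properties:

- **(T1)** $T$ has degree at most $rb$.
- **(T2)** For each $y$, the value $T(y)$ is uniform, because $Q(y)$ is.

Given a list of at most $\Delta$ predictors with a common time bound, set
$$\mu(f)=\min_{\mathsf{Pred}}\ \mathbb E_{T\sim\mathcal T}\ \mathrm{err}(\mathsf{Pred},f\circ T).$$
Our goal is a hypothesis with error close to $\mu(f)$.

#### 2.4.2 The Construction

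**Overview.** We need to change a low-degree map arbitrarily at one point while changing few coordinates of its value at any other point.

Fix distinct $\alpha_1,\dots,\alpha_{2n}\in\mathbb F_{2^b}$. Read $y\in\mathbb F^\ell$, padded with zeros, as the coefficients of a polynomial $p_y$ over $\mathbb F_{2^b}$ of degree less than $\lceil\ell/b\rceil$. Let $\varphi_j(y)$ be the indicator of $p_y(\alpha_j)=0$. This is a product of $b$ affine functions of $y$. We have $\varphi_j(0)=1$ for all $j$, while for $y\ne0$ at most $\ell$ of the values $\varphi_j(y)$ are nonzero.

For $Q_0\in\mathcal P(\ell,2n,b)$, $y^*\in\mathbb F^\ell$ and $v\in\mathbb F^{2n}$, define $Q_v\in\mathcal P(\ell,2n,b)$ by
$$Q_v(y)_j=Q_0(y)_j+\big(v_j+Q_0(y^*)_j\big)\,\varphi_j(y+y^*).\tag{1}$$
Then $Q_v(y^*)=v$. For each $y\ne y^*$, as $v$ varies, $Q_v(y)$ ranges over an explicit subcube of dimension at most $\ell$. So the set
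$$V=\{Q_v(y): v\in\mathbb F^{2n},\ y\ne y^*\}$$
has at most $w$ elements and can be listed efficiently.

> **Algorithm 1: Round**
>
> 1. Draw $H$, $P$, $Q_0$, $y^*$ and $a\in\mathbb F^n$ independently and uniformly.
> 2. List $V$, and pad it to exactly $w$ distinct points.
> 3. For each $v\in V$, query all entries of $\mathsf{Chaff}(\Pi(v))$. Store only the label of $\Pi(v)$.
> 4. For each predictor, fix its coins at random and return the following hypothesis $h$.
>
> *To compute $h(x)$:* find $v$ with $(\Pi(v),\kappa(v))=(x,a)$. For all $y\ne y^*$, look up the stored label of $\Pi(Q_v(y))$. Output the predictor's guess for position $y^*$ of this table.

> **Algorithm 2: $\mathsf{CL}(\epsilon,\delta)$**
>
> 1. Let $k=\lceil\log(4/\delta)\rceil$ and $R=\lceil32k/\epsilon\rceil$. Run $R$ independent rounds.
> 2. Query $O(\epsilon^{-2}\log(R\Delta/\delta))$ uniform points.
> 3. Output the hypothesis with the fewest mistakes on those points.

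**Theorem 2.6.** *For $\epsilon,\delta\in[1/\Delta,1/2]$, the algorithm $\mathsf{CL}$ is efficient and nonadaptive. It has error at most $\mu(f)+3\epsilon$ with probability at least $1-\delta$. Under Assumption 2.3, it is covert.*

Accuracy and privacy each reduce to a statement about one round.

**Proposition 2.7.** *For each predictor, the hypothesis returned by a round satisfies*
$$\mathbb E\,\mathrm{dist}(f,h)=\mathbb E_{T\sim\mathcal T}\,\mathrm{err}(\mathsf{Pred},f\circ T).$$

*Proof.* Let $x$ be uniform. Since $(x,a)$ is uniform and $(\Pi,\kappa)$ is a bijection, $v$ is uniform and independent of $(H,P,Q_0,y^*)$. The same is then true of $c=v+Q_0(y^*)$.

Condition on $(H,P,y^*,c)$. By (1), $Q_v$ is the uniform map $Q_0$ plus a fixed element of $\mathcal P(\ell,2n,b)$, so it is uniform. Hence $T=\Pi\circ Q_v$ has distribution $\mathcal T$ and is independent of $y^*$. The predictor receives the table of $f\circ T$ outside $y^*$, and the missing value is $f(T(y^*))=f(\Pi(v))=f(x)$. □

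**Proposition 2.8.** *Under Assumption 2.3, the queries of a round are indistinguishable from $w\Delta$ independent uniform strings.*

*Proof.* The set $V$ is independent of $H$ and $P$. Two distinct points collide under $\kappa$ with probability at most $2^{-n}$. So $\kappa$ is injective on $V$ except with negligible probability $w^22^{-n}$.

Fix any $V$ and $H$ for which it is injective. The list for $v$ is distributed as $\mathsf{Chaff}(P(\kappa(v)))$ with the fixed string $v'$ added to every entry. These shifts preserve uniformity, so Theorem 2.4 applies. □

*Proof of Theorem 2.6.* Efficiency and nonadaptivity follow from the descriptions. Write $\mu=\mu(f)$. Call a round *good* if, with correct labels, the predictor attaining $\mu$ gives error at most $\mu+\epsilon$. By Proposition 2.7 and Markov's inequality, a round is good with probability at least
$$1-\frac{\mu}{\mu+\epsilon}\ge\frac\epsilon2.$$
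So some round is good except with probability $\delta/4$. Step 2 estimates the errors of all of the at most $R\Delta$ hypotheses to within $\epsilon$, except with probability $\delta/4$. The output then has error at most $\mu+3\epsilon$.

By Proposition 2.8 and a hybrid over the rounds, all the queries together are pseudorandom. They remain so when labeled by the efficient function $f$. The simulator therefore outputs its random examples unchanged. □

### 2.5 Covert Learning from Any Membership Query Algorithm

For a circuit class $\mathcal C$, let $\mathcal C^+=\mathcal C\circ\mathsf{XOR}\circ\mathsf{AND}$ consist of $\mathcal C$-circuits whose inputs are replaced by XORs of ANDs of variables. Size counts both wires and variables.

**Theorem 2.9.** *Let $\alpha\ge1$ be a constant. Suppose that a membership query algorithm $\mathcal A$ learns size-$s$ circuits in $\mathcal C^+$ to error $\alpha\cdot\mathrm{opt}+\epsilon$ with probability $1-\epsilon$. Suppose that $\mathcal A$ and its hypothesis run in time $2^{\mathrm{polylog}(s/\epsilon)}$.*

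*Under Assumption 2.3, polynomial-size $\mathcal C$-circuits are covertly learnable to error $\alpha\cdot\mathrm{opt}+\epsilon$ in quasipolynomial time, for $\epsilon,\delta\ge1/\mathrm{poly}(n)$. The same holds if the premise and conclusion are both restricted to $\mathrm{opt}=0$.*

*Proof.* Let $C$ be an optimal circuit for $f$. By (T1), $C\circ T$ has a $\mathcal C^+$-circuit of size $s'=\mathrm{poly}(n)(\ell+1)^{rb+1}$. With this size bound, $\mathcal A$ runs in time $q\le2^{(\log n\cdot\log\ell)^c}$ for a constant $c$. Taking $\ell=\lceil\log^{c+4}n\rceil$ gives $q\le\epsilon2^\ell$.

The predictor runs $\mathcal A$, answering its queries from the table. If $\mathcal A$ asks for $y^*$, the predictor outputs $0$. Otherwise it evaluates the resulting hypothesis at $y^*$.

An execution of $\mathcal A$ on the full table does not depend on $y^*$, so it queries $y^*$ with probability at most $q/2^\ell$. Therefore
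$$\mathrm{err}(\mathsf{Pred},f\circ T)\le\alpha\cdot\mathrm{dist}(f\circ T,C\circ T)+3\epsilon.$$
By (T2), $\mu(f)\le\alpha\cdot\mathrm{opt}+3\epsilon$. Apply Theorem 2.6 and rescale $\epsilon$. When $f=C$, the argument runs $\mathcal A$ only on realizable targets. □

### 2.6 Covert Learning of AC⁰[⊕]

Theorem 2.9 and [CIKK16] already give the realizable case. A direct predictor also handles noise and gives explicit bounds.

**Theorem 2.10.** *Let $1\le D\le\mathrm{polylog}(n)$ and $\epsilon,\delta\ge1/\mathrm{poly}(n)$. Under Assumption 2.3, there is a covert learner with error at most $7\sqrt\eta+\epsilon$, where $\eta$ is the unknown distance of $f$ from $\mathcal P(n,1,D)$. It runs in time $2^{O(D^2\log^6n\,\log(2/\epsilon))}$.*

*Consequently, polynomial-size depth-$d$ $\mathsf{AC}^0[\oplus]$ circuits are covertly learnable to error $7\sqrt{\mathrm{opt}}+\epsilon$ in time $2^{O(\log^{2d+7}n)}$.*

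We need three lemmas. Let $N_j=\sum_{i\le j}\binom\ell i$, and let $\mathrm{ev}_j(y)\in\mathbb F^{N_j}$ list the values at $y$ of all monomials of degree at most $j$. For $E\subseteq\mathbb F^\ell$, the closure $\mathrm{cl}_j(E)$ is the set of $y$ for which $\mathrm{ev}_j(y)$ lies in the span of $\mathrm{ev}_j(E)$. Thus $y\notin\mathrm{cl}_j(E)$ exactly when some polynomial of degree at most $j$ vanishes on $E$ and equals $1$ at $y$.

**Lemma 2.11** ([NW15]). *$|\mathrm{cl}_j(E)|/2^\ell\le|E|/N_j$.*

*Proof.* Choose a set $I$ of $N_j$ points with linearly independent evaluation vectors. Translation preserves degree, so every translate of $I$ has the same property. Each translate therefore meets $\mathrm{cl}_j(E)$ in at most $|E|$ points. Average over the translates. □

**Lemma 2.12.** *Let $0<\beta\le1/4$ and $\ell\ge100(e+1)^2\ln(1/\beta)$. If $j$ is least with $N_j\ge\beta2^\ell$, then $N_{j+e}\le3\beta2^\ell$.*

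*Proof.* Put $t=e+1$ and $K=\sqrt{\ell\ln(1/\beta)/2}$. Hoeffding's inequality gives $j\ge\ell/2-K$. The bound on $\ell$ gives $K+t\le\ell/4$ and $8t(K+t)/\ell<\ln2$. For $i\ge j-t$,
$$\binom\ell{i+1}\Big/\binom\ell i\le\frac{\ell/2+K+t}{\ell/2-K-t}\le1+\frac{8(K+t)}\ell.$$
Hence $\binom\ell{i+t}\le2\binom\ell i$ for $j-t\le i<j$. Summing over these $i$ gives $N_{j+e}\le3N_{j-1}<3\beta2^\ell$. □

**Lemma 2.13.** *For the same parameters, there is a predictor with error at most $3\beta+\mathrm{dist}(g,p)/\beta$ for every $g$ and every $p\in\mathcal P(\ell,1,e)$.*

*Proof.* Let $S=g^{-1}(0)$. The predictor guesses $0$ exactly when $y^*\in\mathrm{cl}_{j+e}(S\setminus\{y^*\})$. It decides this by Gaussian elimination, without knowing $g(y^*)$.

If it errs at $y\in S$, then $\mathrm{ev}_{j+e}(y)$ lies outside the span of the other vectors of $S$. Such vectors are linearly independent, so there are at most $N_{j+e}\le3\beta2^\ell$ of them.

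Now let $E=\{y:g(y)\ne p(y)\}$, and take $y\notin S\cup\mathrm{cl}_j(E)$. Some polynomial $A$ of degree at most $j$ vanishes on $E$ and has $A(y)=1$. The product $Ap$ vanishes on $S$, and at $y$ it equals $p(y)=g(y)=1$. So the guess at $y$ is correct. All errors outside $S$ therefore lie in $\mathrm{cl}_j(E)$. By Lemma 2.11, this set has density at most $\mathrm{dist}(g,p)/\beta$. □

*Proof of Theorem 2.10.* We may take $\epsilon\le1/4$ to be a power of two. Put $e=Drb$ and $\ell=\lceil100(e+1)^2\ln(1/\epsilon)\rceil$. Use the predictors of Lemma 2.13 for all powers of two $\beta\in[\epsilon,1/4]$.

Let $p\in\mathcal P(n,1,D)$ be closest to $f$. By (T1), $p\circ T$ has degree at most $e$. By (T2), its expected distance from $f\circ T$ is $\eta$. Thus $\mu(f)\le3\beta+\eta/\beta$ for each $\beta$ in the list.

If $\sqrt\eta>1/4$, the claimed bound is trivial. Otherwise, the least $\beta\ge\max(\sqrt\eta,\epsilon)$ gives $\mu(f)\le7\sqrt\eta+6\epsilon$. Apply Theorem 2.6 and rescale $\epsilon$.

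Finally, every $\mathsf{AC}^0[\oplus]$ circuit of size $s$ and depth $d$ is within distance $\epsilon^2$ of a polynomial of degree $D=\lceil\log(s/\epsilon^2)\rceil^d$ [Raz87]. For this $D$ we have $\sqrt\eta\le\sqrt{\mathrm{opt}}+\epsilon$, which gives the second claim after another rescaling. □

## 3 Covert Verifiable Learning

The intermediary may now change the answers. The learner holds a set $\mathcal S$ of correct random examples and may reject. As in [GRSY21], *soundness* bounds the probability that the learner both accepts and outputs a bad hypothesis.

Privacy follows [CK21]. The simulator receives $\mathcal S$ and fresh examples $\mathcal S'$, and must reproduce the intermediary's output jointly with $\mathcal S$. Both theorems below hold for any list of predictors, so they apply to Theorems 2.9 and 2.10.

### 3.1 Making CL Verifiable

Here $\mathcal S$ is hidden from the intermediary and later given to the distinguisher. We use the test rounds of [CK21].

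> **Algorithm 3: $\mathsf{CVL}(\epsilon,\delta,\mathcal S)$**
>
> 1. With $k$ and $R$ as before, flip a coin for each of $R$ slots.
> 2. On heads, run a round. On tails, query the inputs of $w\Delta$ unused examples from $\mathcal S$.
> 3. After all slots, reject if any answer in a tails slot is wrong.
> 4. Otherwise select a hypothesis as in $\mathsf{CL}$, using unused examples from $\mathcal S$.

**Theorem 3.1.** *Under Assumption 2.3, $\mathsf{CVL}$ is private and never rejects an honest intermediary. Against any efficient intermediary, it outputs a hypothesis of error greater than $\mu(f)+3\epsilon$ with probability at most $\delta$.*

*Proof.* The simulator flips the coins itself. It fills the tails slots from $\mathcal S$ and the heads slots from $\mathcal S'$, and runs the intermediary. The queries of a round are independent of $\mathcal S$, so privacy follows from Proposition 2.8.

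For soundness, let $B$ be the event that at least $k$ slots contain a wrong answer and all such slots are heads. This event can be checked efficiently from the queries, the coins and $f$, by running the intermediary. Replacing the queries of the heads slots by uniform strings therefore changes its probability negligibly. After this replacement, the intermediary's view is independent of the coins. Hence
$$\Pr[B]\le2^{-k}+\mathrm{negl}\le\delta/2.$$

Each slot independently holds a good round with probability at least $\epsilon/4$, and $R\epsilon/4\ge8k$. By a Chernoff bound, at least $4k$ slots do so, except with probability $\exp(-k)\le\delta/4$.

If the learner accepts and neither failure occurs, then some good round received only correct answers. The selection examples are independent of all the hypotheses. So the output has error at most $\mu(f)+3\epsilon$, except with a further probability $\delta/4$. □

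### 3.2 Verifiability with Public Examples

**Theorem 3.2.** *Suppose that the concept is promised to satisfy $\mu(f)\le\epsilon$, and that the intermediary knows $\mathcal S$. There is an efficient learner that accepts an honest intermediary with probability at least $1-\delta$. Even against an unbounded intermediary, it outputs a hypothesis of error greater than $4\epsilon$ with probability at most $\delta$. Under Assumption 2.3, it is private.*

*Proof.* Run the $R$ rounds of $\mathsf{CL}$. Output any hypothesis with error at most $3\epsilon$ on $\mathcal S$, and reject if there is none.

Fix the learner's coins, which are independent of $\mathcal S$. A hypothesis is then determined by its round, its predictor and $w$ reported labels. So at most $R\Delta2^w$ hypotheses can arise, whatever the intermediary does. With
$$|\mathcal S|=O\big(\epsilon^{-2}(w+\log(R\Delta/\delta))\big),$$
all their errors are estimated to within $\epsilon$, except with probability $\delta/2$. This proves soundness.

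With honest answers, some round is good except with probability $\delta/4$. Its hypothesis has error at most $2\epsilon$, so it passes the test.

The queries are pseudorandom and independent of $\mathcal S$. The simulator replaces them by $\mathcal S'$ and runs the intermediary. □

## 4 Public-Key Encryption from Covert Learning

As in [IKOS19, CK21], the gap between the learner and the observer yields encryption.

**Theorem 4.1.** *Suppose that Assumption 2.3 holds, and that polynomial-size $\mathsf{AC}^0[\oplus]$ contains a weak pseudorandom function that no quasipolynomial-size adversary breaks with inverse quasipolynomial advantage. Then public-key encryption exists, with security parameter $\Delta$.*

*Proof.* Use the learner of Theorem 2.10 with $\epsilon=\delta=1/10$. Its queries form the public key, and its coins form the secret key.

To encrypt a bit $m$, draw a fresh weak pseudorandom function $f$ and a uniform $x$. Send the labels of the queries, together with $x$ and $f(x)+m$. The receiver computes $h$ and adds $h(x)$ to the last bit. This recovers $m$ with probability at least $4/5$. A majority over $n$ independent copies of the scheme makes the error negligible.

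For security, first replace the public key by uniform strings, using Proposition 2.8. The function $f$ is then evaluated only at independent uniform points, so its values can be replaced by uniform bits. The ciphertext is now independent of $m$. □

## References

[AAPS11] F. Armknecht, D. Augot, L. Perret, A.-R. Sadeghi. On constructing homomorphic encryption schemes from coding theory. IMACC 2011.

[ACKM25] A. Anand, M. C. Caro, A. Karchmer, S. Mutreja. Covert quantum learning: privately and verifiably learning from quantum data. arXiv:2510.07193.

[BCG+21] E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, P. Scholl. Low-complexity weak pseudorandom functions in AC0[MOD2]. Crypto 2021.

[BN00] D. Bleichenbacher, P. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. Eurocrypt 2000.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova. Learning algorithms from natural proofs. CCC 2016.

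[CK21] R. Canetti, A. Karchmer. Covert learning: how to learn with an untrusted intermediary. TCC 2021.

[CS03] D. Coppersmith, M. Sudan. Reconstructing curves in three (and higher) dimensional space from noisy data. STOC 2003.

[DKL09] Y. Dodis, Y. T. Kalai, S. Lovett. On cryptography with auxiliary input. STOC 2009.

[GJK+24] T. Gur, M. M. Jahanara, M. M. Khodabandeh, N. Rajgopal, B. Salamatian, I. Shinkar. On the power of interactive proofs for learning. STOC 2024.

[GMS27] B. Ghazi, P. Manurangsi, T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912.

[GRSY21] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.

[HJ23] J. Holmgren, R. Jawale. Locally covert learning. ITC 2023.

[HS26] I. M. Hair, A. Sahai. Expanding codes with polynomial stretch. arXiv:2604.10479.

[IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

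[IKOS19] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptographic sensing. Crypto 2019.

[KS12] S. Kopparty, S. Srinivasan. Certifying polynomials for AC⁰[⊕] circuits, with applications. FSTTCS 2012.

[NP99] M. Naor, B. Pinkas. Oblivious transfer and polynomial evaluation. STOC 1999.

[NR99] M. Naor, O. Reingold. On the construction of pseudorandom permutations: Luby–Rackoff revisited. J. Cryptology, 1999.

[NW94] N. Nisan, A. Wigderson. Hardness vs randomness. JCSS, 1994.

[NW15] Z. Nie, A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. J. Combin. Theory A, 2015.

[Raz87] A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. Math. Notes, 1987.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.

[Riv98] R. Rivest. Chaffing and winnowing: confidentiality without encryption. CryptoBytes, 1998.

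[RR97] A. Razborov, S. Rudich. Natural proofs. JCSS, 1997.
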